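# A Short Proof of the Minimax Regret Bound for UCBVI

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret of optimistic value iteration in finite horizon MDPs. Azar, Osband and Munos (2017) showed that their algorithm UCBVI-BF has regret $\widetilde O(\sqrt{HSAT}+H^2S^2A+H\sqrt T)$ after $T$ steps, with horizon $H$, $S$ states and $A$ actions. We give a short proof of this theorem for the unchanged algorithm. It yields smaller constants and removes the term $H\sqrt T$. The argument rests on two observations. First, the original bonus guarantees optimism by a direct induction, with no appeal to regret bounds. Second, the variances can be summed in conditional expectation within a single episode. What remains depends on visit counts alone and needs one martingale inequality.

## 1 Introduction

We study an agent that learns to control an unknown Markov decision process (MDP) over $K$ episodes of length $H$. In the worst case its regret is $\Omega(H\sqrt{SAK})$ (Domingues et al., 2021). The first algorithm to attain this rate for large $K$, up to logarithms, was UCBVI-BF (Azar et al., 2017).

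The analysis of that algorithm is long. Its bonus involves the variance of the estimated values, which may be smaller than that of the optimal values. Optimism is therefore proved jointly with a regret bound for every state and step. The argument also separates "typical" episodes and next states from the others, and controls eight families of martingales. Drago et al. (2025) follow the same plan with a smaller bonus, and report that the original bound omits a factor $e$.

Other works simplify the analysis by changing the algorithm. MVP (Zhang et al., 2021) tunes the bonus so that optimism follows from monotonicity, and bounds variances by a recursion over higher moments. EQO (Lee and Oh, 2025) uses a bonus inversely proportional to the visit count. Its analysis, the simplest we know of, uses six high probability events and an induction that bounds how far optimism fails. Zamir et al. (2026) use another bonus to remove the logarithms from the leading term of the expected regret in time-inhomogeneous MDPs. None of these results bounds the regret of UCBVI-BF.

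In this paper we prove the main theorem of Azar et al. (their Theorem 2) for their algorithm and within their constants. We use two standard facts about i.i.d. samples and one application of Markov's inequality to a supermartingale. There are no typical sets, per-state regrets, moment recursions, stopping times or concentration bounds for sums of variances.

We keep the idea of Azar et al. of splitting the estimated value into $V^*$ and an error. We combine it with three ingredients, each of which has precedents:

- **Direct optimism.** If overestimating the values lowers their standard deviation, it raises their mean by almost enough to compensate. This is the monotonicity idea of Zhang et al. (2021). We implement it with the triangle inequality for standard deviations, used in this context by Zanette and Brunskill (2019), and find that the original constants suffice.
- **One distance between models.** A single Hellinger bound transfers all data-dependent means and variances from the empirical model to the true one. Ménard et al. (2021) use the KL divergence in this way, and Wang et al. (2024) use the Hellinger distance.
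- **Variances within an episode.** We separate variances from counts by the AM–GM inequality and sum them in expectation by telescoping squares. Here the closest work is Lee and Oh (2025). Telescoping of squares also appears in Zhang et al. (2021).

Our contribution is an arrangement of these tools that proves the original theorem in six short lemmas. We do not improve the order of the term $H^2S^2A$ for UCBVI-BF, whereas MVP and EQO achieve $HS^2A$. Nor do we treat the weaker Hoeffding variant UCBVI-CH.

## 2 Problem formulation

**Markov decision problems.** An MDP has states $\mathcal S$, actions $\mathcal A$, an unknown transition kernel $P$, a reward function $R$ and a horizon $H$.

**Assumption 1.** The sets $\mathcal S$ and $\mathcal A$ have finite sizes $S$ and $A$. The rewards $R(x,a)\in[0,1]$ are deterministic and known.

In episode $k\in[K]=\{1,\dots,K\}$ the environment picks $x_{k,1}$, possibly depending on the past. For $h\in[H]$ the agent plays $a_{k,h}=\pi_k(x_{k,h},h)$ and observes $x_{k,h+1}\sim P(\cdot|x_{k,h},a_{k,h})$. We put $T=KH$.

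For a distribution $p$ and a function $f$ on $\mathcal S$, write $pf=\sum_y p(y)f(y)$. Let $V^\pi_h(x)$ be the expected reward of policy $\pi$ in steps $h,\dots,H$ starting from $x$. The optimal values lie in $[0,H]$ and satisfy
$$V^*_{H+1}=0,\qquad Q^*_h(x,a)=R(x,a)+P(\cdot|x,a)V^*_{h+1},\qquad V^*_h(x)=\max_aQ^*_h(x,a).$$
The quantity to be bounded is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big).$$

## 3 Upper confidence bound value iteration

We now recall UCBVI-BF. Fix $\delta\in(0,1)$ and let
$$\ell=\ln(5SAT/\delta),\qquad L=\ln(5HSAT/\delta),\qquad B=100^2H^3S^2A\ell^2 .$$
Azar et al. use $\ell$ in the algorithm and $L$ in the theorem, and denote both by $L$.

Let $N_k(x,a)$ count the visits to $(x,a)$ before episode $k$, and let $\widehat P_k(\cdot|x,a)$ be the empirical distribution of the ensuing states. For $h\le H+1$, let $N'_{k,h}(y)$ count the episodes $i<k$ with $x_{i,h}=y$. With $B/0=\infty$, define
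$$\beta_{k,h}(y)=\min\big(B/N'_{k,h}(y),\,H^2\big).$$

**Algorithm 1 (UCBVI-BF).** Start from $Q_{0,h}=H$. In each episode $k$, set $V_{k,H+1}=0$ and do the following for $h=H,\dots,1$.

1. For every $(x,a)$ with $N_k(x,a)=0$, set $Q_{k,h}(x,a)=H$.
2. For every other $(x,a)$, with $n=N_k(x,a)$ and $\hat p=\widehat P_k(\cdot|x,a)$, set
$$b_{k,h}(x,a)=\sqrt{\frac{8\ell\,\mathrm{Var}_{\hat p}(V_{k,h+1})}{n}}+\frac{14H\ell}{3n}+\sqrt{\frac{8\,\hat p\beta_{k,h+1}}{n}},\tag{1}$$
$$Q_{k,h}(x,a)=\min\big(Q_{k-1,h}(x,a),\ H,\ R(x,a)+\hat pV_{k,h+1}+b_{k,h}(x,a)\big).$$
3. Set $V_{k,h}(x)=\max_aQ_{k,h}(x,a)$ and let $\pi_k(x,h)$ be a maximizer.

Then play $\pi_k$ for one episode.

## 4 Main results

**Theorem 1 (Regret bound for UCBVI-BF).** Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le 18\,H\ell\sqrt{SAK}+2200\,H^2S^2A\ell^2 .$$

Since $\ell\le L$, this implies Theorem 2 of Azar et al. (2017), whose bound is
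$$30HL\sqrt{SAK}+2500H^2S^2AL^2+4H^{3/2}\sqrt{KL}.$$
In particular the regret is $\widetilde O(\sqrt{HSAT})$ once $T\ge H^3S^3A$. Their further condition $SA\ge H$ is not needed.

### The last term of the bonus

The last term of Eq. 1 was introduced to secure optimism, but our proof only uses that it is nonnegative and small. If it is deleted from the algorithm, the same argument gives, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le 18H\ell\sqrt{SAK}+270HS^2A\ell^2+7H^2SA\ell.\tag{2}$$

## 5 Proof sketch

We outline the argument here and give every detail in Appendices B and C. Let $D=V_k-V^*$.

**Step 1: optimism.** If $0\le D\le H$ at the next step, then $\mathrm{Var}_{\hat p}(D)\le H\hat pD$. Using $V_k$ in place of $V^*$ therefore shrinks the Bernstein radius by at most $\hat pD+H\ell/n$. The first term is exactly the gain in the mean, and the bonus covers the second.

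**Step 2: one step.** For any $\lambda>0$, the Bellman error $Q_{k,h}-R-PV_{k,h+1}$ is at most
$$u=\lambda\,\mathrm{Var}_P(V^*)+\frac{\mathrm{Var}_P(D)}{4H}+(\text{terms involving visit counts}).$$

**Step 3: one episode.** The expected sum $U$ of $u$ over an episode bounds its regret. Under any policy $H-V^*_h(x_h)$ is a submartingale in $[0,H]$, so the variances of $V^*$ sum to at most $H^2$ in expectation. The expected decrease of $D$ in one step is at most $u$, so the variances of $D$ sum to at most $2HU$. Hence $U\le\lambda H^2+U/2+\mathbb E_kZ_k$, where $Z_k$ collects the count terms.

**Step 4: all episodes.** Harmonic sums bound $\sum_kZ_k$ on every trajectory. One supermartingale transfers this bound to $\sum_k\mathbb E_kZ_k$, and it remains to choose $\lambda$.

## 6 Conclusion

The minimax bound for UCBVI-BF has a short proof that requires no change to the algorithm. Optimism can be established before any regret is bounded, and the variances can be removed before any martingale inequality is applied. In this proof the term $H^2S^2A$ comes only from the last term of the bonus, which Eq. 2 shows to be unnecessary.

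# Appendices

## A Table of Notation

When $k,h,x,a$ are fixed we use the following abbreviations. The symbols $\hat p,\hat\sigma,b,\eta,\epsilon$ are used only when $n\ge1$.

| Symbol | Explanation |
|---|---|
| $n$, $b$ | $N_k(x,a)$ and $b_{k,h}(x,a)$ |
| $p$, $\hat p$ | $P(\cdot\mid x,a)$ and $\widehat P_k(\cdot\mid x,a)$ |
| $\sigma(f)$, $\hat\sigma(f)$ | Standard deviations of $f$ under $p$ and $\hat p$ (both are seminorms) |
| $\eta$, $\epsilon$ | $\sqrt{\ell/n}$ and $\sqrt{S\ell/n}$, so that $\eta\le\epsilon$ |
| $D_{k,h}$ | $V_{k,h}-V^*_h$ |
| $V$, $V^*$, $D$, $\beta$ | The next-step functions $V_{k,h+1}$, $V^*_{h+1}$, $D_{k,h+1}$, $\beta_{k,h+1}$ |
| $\mathbb E_k$ | Expectation given the history up to and including $x_{k,1}$ |

## B Notation and High Probability Events

### B.1 Parameters

If $K<\max(H,100)$, then $\mathrm{Regret}(K)\le HK\le H^2+10H\sqrt K$, and both Theorem 1 and Eq. 2 hold. We therefore assume $K\ge\max(H,100)$. Then $T\ge\max(H^2,100)$, so
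$$\ell\ge6,\qquad \ell\ge\tfrac32+\ln T,\qquad L=\ell+\ln H\le\tfrac32\ell.\tag{3}$$

The analysis uses the constants
$$\lambda=\frac{5\ell}{H}\sqrt{\frac{SA}{K}},\qquad \mu=\frac1{100H^2S\ell},\qquad c=\frac{25\ell}{4\lambda}+\frac2\mu+42HS\ell+H^2,\qquad M=(SAc+\mu HSB)\,\ell,$$
and the random variables
$$Z_k=\sum_{h=1}^H\left[\frac{c}{N_k(x_{k,h},a_{k,h})+H}+\mu\,\beta_{k,h+1}(x_{k,h+1})\right].$$

### B.2 High probability events

We quote two facts about the empirical distribution $\hat p$ of $n$ i.i.d. draws from a distribution $p$ on $\mathcal S$.

- **Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4, applied to both tails). For a fixed $f:\mathcal S\to[0,H]$, $n\ge2$ and $t>0$, with probability at least $1-4e^{-t}$,
$$|(\hat p-p)f|\le\hat\sigma(f)\sqrt{\frac{2t}{n-1}}+\frac{7Ht}{3(n-1)}.$$
- **Probability of a type** (Cover and Thomas, 2006, Theorem 11.1.4). For every distribution $q$, we have $\Pr(\hat p=q)\le e^{-n\,\mathrm{KL}(q\|p)}$.

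**Lemma 1.** Let $\mathcal E$ be the event that, for all $k,h,x,a$ with $n\ge1$,
$$|(\hat p-p)V^*|\le2\eta\,\hat\sigma(V^*)+\tfrac{11}3H\eta^2,\tag{4}$$
$$\big\|\sqrt{\hat p}-\sqrt p\,\big\|_2\le\epsilon.\tag{5}$$
Then $\mathcal E$ fails with probability at most $\delta-e^{-\ell}$.

*Proof.* For each $(x,a)$, draw in advance an i.i.d. sequence from $P(\cdot|x,a)$, and use its $j$-th entry at the $j$-th visit. It suffices to prove the inequalities for the first $n$ entries, for every fixed $n\le T-1$.

For $n\le22$, Eq. 4 is trivial because $\frac{11}3\eta^2\ge1$. For $n>22$, Eq. 3 gives
$$\frac L{n-1}\le\frac32\cdot\frac{22}{21}\,\eta^2=\frac{11}7\eta^2 .$$
So the empirical Bernstein inequality with $t=L$ implies Eq. 4. The total failure probability over $x,a,h,n$ is at most $4SAHTe^{-L}=4\delta/5$.

For Eq. 5, the inequality $\ln z\le z-1$ gives
$$\mathrm{KL}(q\|p)=-2\sum_{y:\,q(y)>0}q(y)\ln\sqrt{\frac{p(y)}{q(y)}}\ \ge\ 2-2\sum_y\sqrt{p(y)q(y)}=\|\sqrt q-\sqrt p\|_2^2 .$$
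There are at most $(n+1)^{S-1}\le e^{(S-1)\ell}$ possible values of $\hat p$. Each one that violates Eq. 5 has probability at most $e^{-S\ell}$. The total failure probability over $x,a,n$ is thus at most $SA(T-1)e^{-\ell}\le\delta/5-e^{-\ell}$. ∎

**Lemma 2.** With probability at least $1-e^{-\ell}$, we have $\sum_{k=1}^K\mathbb E_kZ_k\le\frac{16}5M$.

*Proof.* We first show that, on every trajectory,
$$0\le Z_k\le M/\ell\qquad\text{and}\qquad\sum_kZ_k\le M.$$
The first claim follows from $Z_k\le c+\mu H^3$. For the second, note that at the $j$-th visit to $(x,a)$ we have $j\le N_k(x,a)+H$. Each of the $SA$ pairs therefore contributes at most $c(1+\ln T)\le c\ell$. Likewise, at successive visits to a state $y$ at step $h+1$, the values of $\beta_{k,h+1}(y)$ are at most $H^2,B,B/2,B/3,\dots$. Each of the $HS$ pairs $(h,y)$ therefore contributes at most $\mu B(\frac32+\ln T)\le\mu B\ell$.

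Now put $Y_k=\ell Z_k/M\in[0,1]$, so that $\sum_kY_k\le\ell$. By convexity $e^{-z}\le1-\frac58z$ on $[0,1]$, and hence $\mathbb E_ke^{-Y_k}\le\exp(-\frac58\mathbb E_kY_k)$. Iterating over $k$ gives
$$\mathbb E\exp\sum_k\big(\tfrac58\mathbb E_kY_k-Y_k\big)\le1.$$
By Markov's inequality, with probability at least $1-e^{-\ell}$ we have $\frac58\sum_k\mathbb E_kY_k\le\sum_kY_k+\ell\le2\ell$. ∎

## C Proof of the Regret Bound

We start with the consequences of the Hellinger bound. They hold for all functions at once, including those that depend on the data.

**Lemma 3.** Suppose Eq. 5 holds. Then, for every $g:\mathcal S\to[-H,H]$ and $f:\mathcal S\to[0,H]$,
$$\sqrt{\hat pg^2}\le\sqrt{pg^2}+H\epsilon,\qquad \hat\sigma(f)\le\sigma(f)+H\epsilon,\qquad(\hat p-p)f\le2\epsilon\,\sigma(f)+H\epsilon^2 .$$

*Proof.* The first bound is the triangle inequality
$$\|g\sqrt{\hat p}\|_2\le\|g\sqrt p\|_2+\|g(\sqrt{\hat p}-\sqrt p)\|_2.$$
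Take $g=f-pf$. The second bound follows because $\hat\sigma(f)^2\le\hat pg^2$ and $\sigma(f)^2=pg^2$. For the third, Cauchy–Schwarz gives
$$(\hat p-p)f=\big\langle\sqrt{\hat p}-\sqrt p,\ g\sqrt{\hat p}+g\sqrt p\big\rangle\le\epsilon\,\big(2\sigma(f)+H\epsilon\big).\qquad∎$$

Next we show that the estimates are optimistic.

**Lemma 4.** On $\mathcal E$, we have $Q_{k,h}\ge Q^*_h$ for all $k,h$. In particular $0\le D_{k,h}\le H$.

*Proof.* We use induction on $k$ and, within an episode, backward induction on $h$. The base cases are $Q_{0,h}=H$ and $D_{k,H+1}=0$. Both $H$ and $Q_{k-1,h}$ dominate $Q_h^*$, so it suffices to show $pV^*\le\hat pV+b$ when $n\ge1$.

By induction $0\le D\le H$, so $\hat\sigma(D)^2\le H\hat pD$. The AM–GM inequality then gives $2\eta\hat\sigma(D)\le\hat pD+H\eta^2$. Using Eq. 4 and $\hat\sigma(V^*)\le\hat\sigma(V)+\hat\sigma(D)$,
$$
\begin{aligned}
pV^*&\le\hat pV^*+2\eta\hat\sigma(D)+2\eta\hat\sigma(V)+\tfrac{11}3H\eta^2\\
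&\le\hat pV+2\eta\hat\sigma(V)+\tfrac{14}3H\eta^2\ \le\ \hat pV+b.\qquad∎
\end{aligned}
$$

We now bound the Bellman error $\xi_{k,h}(x,a)=Q_{k,h}(x,a)-R(x,a)-pV$.

**Lemma 5.** On $\mathcal E$, for all $k,h,x,a$,
$$\xi_{k,h}(x,a)\le u_{k,h}(x,a):=\lambda\,\sigma(V^*)^2+\frac{\sigma(D)^2}{4H}+\mu\,p\beta+\frac c{n+H}.$$

*Proof.* Suppose first that $n\ge1$. Then $\xi\le b+(\hat p-p)V^*+(\hat p-p)D$. We apply Lemma 3 to $g=\sqrt\beta$ and to $f=V,V^*,D$, which lie in $[0,H]$ by Lemma 4. Together with Eq. 4, $\eta\le\epsilon$ and $\sqrt{8/n}\le2\epsilon$, this gives
$$
\begin{aligned}
b&\le3\eta\big(\sigma(V^*)+\sigma(D)+H\epsilon\big)+\tfrac{14}3H\epsilon^2+\sqrt{8p\beta/n}+2H\epsilon^2,\\
(\hat p-p)V^*&\le2\eta\big(\sigma(V^*)+H\epsilon\big)+\tfrac{11}3H\epsilon^2,\\
(\hat p-p)D&\le2\epsilon\,\sigma(D)+H\epsilon^2 .
\end{aligned}
$$
We add these bounds and apply AM–GM to the first three terms of the sum:
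$$
\begin{aligned}
\xi&\le5\eta\,\sigma(V^*)+5\epsilon\,\sigma(D)+\sqrt{8p\beta/n}+17H\epsilon^2\\
&\le\Big(\lambda\sigma(V^*)^2+\frac{25\eta^2}{4\lambda}\Big)+\Big(\frac{\sigma(D)^2}{4H}+25H\epsilon^2\Big)+\Big(\mu\,p\beta+\frac2{\mu n}\Big)+17H\epsilon^2 .
\end{aligned}
$$
Thus $w=\xi-\lambda\sigma(V^*)^2-\sigma(D)^2/(4H)-\mu\,p\beta$ satisfies $nw\le c-H^2$. This inequality also holds, trivially, when $n=0$. In either case $w\le\xi\le H$, so $Hw\le H^2$. Adding the two inequalities gives $(n+H)w\le c$. ∎

The last lemma removes the variances.

**Lemma 6.** On $\mathcal E$, for every $k$,
$$V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\le2\lambda H^2+2\,\mathbb E_kZ_k .$$

*Proof.* The operator $\mathbb E_k$ averages over the trajectories of $\pi_k$ from $x_{k,1}$, with the estimates and counts of episode $k$ held fixed. Lemmas 4 and 5 hold at all states and actions, and hence along each such trajectory. No conditioning on $\mathcal E$ is involved.

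Write $x_h=x_{k,h}$ and $D_h=D_{k,h}$. Let $p_h,\sigma_h,\xi_h,u_h$ denote $p,\sigma,\xi_{k,h},u_{k,h}$ at $(x_h,a_{k,h})$, and put $U=\mathbb E_k\sum_hu_h<\infty$. For any functions $f_1,\dots,f_{H+1}$ fixed at the start of the episode,
$$\mathbb E_k\sum_{h=1}^H\big(p_hf_{h+1}-f_h(x_h)\big)=\mathbb E_kf_{H+1}(x_{H+1})-f_1(x_1).\tag{6}$$
We use this identity three times.

*(i) Take $f_h=V_{k,h}$.* Since $\pi_k$ is greedy, $\xi_h=V_{k,h}(x_h)-R(x_h,a_{k,h})-p_hV_{k,h+1}$. Optimism and Eq. 6 give
$$V^*_1(x_1)-V_1^{\pi_k}(x_1)\le V_{k,1}(x_1)-V^{\pi_k}_1(x_1)=\mathbb E_k\sum_h\xi_h\le U.$$

*(ii) Take $f_h=W_h^2$, where $W_h=H-V_h^*$.* The Bellman equation and $R\ge0$ give $0\le W_h(x_h)\le p_hW_{h+1}$. Hence
$$\sigma_h(V^*_{h+1})^2=p_hW_{h+1}^2-(p_hW_{h+1})^2\le p_hW^2_{h+1}-W_h(x_h)^2.$$
By Eq. 6, $\mathbb E_k\sum_h\sigma_h(V^*_{h+1})^2\le H^2$.

*(iii) Take $f_h=D_h^2$.* Since $V^*_h(x_h)\ge R(x_h,a_{k,h})+p_hV^*_{h+1}$, we have $D_h(x_h)-p_hD_{h+1}\le\xi_h\le u_h$. Also $u_h\ge0$ and $0\le D_h(x_h)+p_hD_{h+1}\le2H$. Therefore $D_h(x_h)^2-(p_hD_{h+1})^2\le2Hu_h$, that is,
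$$\sigma_h(D_{h+1})^2\le p_hD_{h+1}^2-D_h(x_h)^2+2Hu_h.$$
By Eq. 6 and $D_{H+1}=0$, we get $\mathbb E_k\sum_h\sigma_h(D_{h+1})^2\le2HU$.

Now sum the definition of $u_h$ over $h$ and apply $\mathbb E_k$. Using (ii), (iii) and $\mathbb E_k[p_h\beta_{k,h+1}]=\mathbb E_k[\beta_{k,h+1}(x_{h+1})]$, we obtain
$$U\le\lambda H^2+\tfrac12U+\mathbb E_kZ_k .$$
Together with (i), this proves the lemma. ∎

### C.1 Proof of Theorem 1

With probability at least $1-\delta$, both $\mathcal E$ and the conclusion of Lemma 2 hold. Summing Lemma 6 over $k$ then gives
$$\mathrm{Regret}(K)\le2\lambda H^2K+\tfrac{32}5M.$$
By the definitions in Appendix B.1, $2\lambda H^2K=10H\ell\sqrt{SAK}$ and
$$M=\tfrac54H\ell\sqrt{SAK}+300H^2S^2A\ell^2+42HS^2A\ell^2+H^2SA\ell.\tag{7}$$
The theorem follows because $10+\frac{32}5\cdot\frac54=18$ and $\frac{32}5\cdot343\le2200$. ∎

### C.2 Variants of the bonus

**Proof of Eq. 2.** If the last term of Eq. 1 is deleted, take $\beta=0$, and omit $2/\mu$ from $c$ and $\mu HSB$ from $M$. All six lemmas hold with the same proofs. The term $300H^2S^2A\ell^2$ disappears from Eq. 7, which gives Eq. 2. ∎

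**The final step.** Azar et al. do not define $N'_{k,H+1}$ explicitly, and we have taken it to count terminal states. Their bound follows under any other convention too. At $h=H$ the term $5\eta\sigma(V^*)$ in Lemma 5 vanishes, and any $0\le\beta\le H^2$ satisfies
$$\sqrt{8p\beta/n}\le5\eta\cdot\frac H4\le\frac{\lambda H^2}{16}+\frac{25\eta^2}{4\lambda}.$$
So we may replace $\mu\,p\beta$ by $\lambda H^2/16$ in $u_{k,H}$ and omit $\beta_{k,H+1}$ from $Z_k$. This adds $\lambda H^2K/8$ to the regret bound, and Theorem 1 holds with 19 in place of 18.
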